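\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Computing the $S_p\to S_q$ norm of a completely positive map at nearly the Lanczos rate for $1<q\le p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\spq}{\lVert\Phi\rVert_{S_p\to S_q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
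The Lanczos method finds a largest singular value to relative error $\eps$ in about $\eps^{-1/2}$ steps, where the power iteration needs about $\eps^{-1}$. We show that this speed-up survives for the $S_p\to S_q$ norm of a completely positive map when $1<q\le p<\infty$, although the eigenvalue problem is then nonlinear. The map is given by Kraus operators, arithmetic is exact, and constants depend on $\max(p,q/(q-1))$. Let $d$ be the sum of the input and output dimensions. For $p=q$ our algorithm costs as much as $O(\eps^{-1/2}\log d+\log^2 d)$ power steps, while the power iteration can need $\Omega(\eps^{-1}\log d)$. For $p>q$ it costs $O(\min(r,1/\eps)^{1/2}\log^4(d/\eps))$ steps, where $1/r=1/q-1/p$. No irreducibility or spectral gap is assumed. The proof uses Harnack's inequality to reduce the nonlinear problem to polylogarithmically many linear ones.

\section{Introduction}

For a matrix $B$ with nonnegative entries and exponents $p\ge q>1$, the norm
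$$\norm{B}_{p\to q}=\max_{x\ne0}\frac{\norm{Bx}_q}{\norm{x}_p}$$
can be found by Boyd's nonlinear power method \cite{boyd}, whose convergence is studied in \cite{bv,ght}. The best running times we know of in the literature are the following.

\begin{thm}[Objois and Vladu \cite{ov}; Pirazzini and Spielman \cite{ps}]\label{known}
Let $B$ be a nonnegative matrix with $s$ nonzero entries and let $p\ge q\ge1$. Then $\norm{B}_{p\to q}$ can be computed to accuracy $\eps$ in time $\widetilde O(s/\eps)$, and also in time $\widetilde O(s^{3/2}\log(1/\eps))$.
\end{thm}

ShahverdiKondori and Chan \cite{sc} carried the problem over to completely positive maps $\Phi:\C^{n\times n}\to\C^{m\times m}$. They consider
$$\spq=\max_{A=A^\dagger\ne0}f_\Phi(A),\qquad f_\Phi(A)=\frac{\norm{\Phi(A)}_{S_q}}{\norm{A}_{S_p}},$$
and use Hilbert's projective metric to study the power iteration
\begin{equation}\label{power}
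A_{j+1}\ \propto\ \bigl(\Phi^*(\Phi(A_j)^{q-1})\bigr)^{1/(p-1)} .
\end{equation}
Their contraction estimate is justified when both matrix powers in \eqref{power} are operator monotone, that is, for $q\le2\le p$. At $p=q$, which they single out as the difficult case, it gives no rate independent of $\Phi$. Kochanowski, Fawzi and Rouz\'e \cite{kfr} later proved by convex optimization that the norm is computable in polynomial time for all $p\ge q$, and that it is NP-hard for $p=1<q$.

When $p=q=2$ the power iteration is not the method of choice. The Lanczos method needs only $O(\eps^{-1/2}\log d)$ steps \cite{kw}, where $d=n+m$, and for high accuracy one can solve $O(\log(d/\eps))$ shifted linear systems. Both methods depend on linearity. So we ask: \emph{is the $S_p\to S_q$ norm of a completely positive map any harder to compute than the $S_2\to S_2$ norm?}

We show that both bounds extend, up to logarithms, to all $1<q\le p<\infty$ and all maps given by Kraus operators. For $p=q$ we need the work of $O(\eps^{-1/2}\log d+\log^2d)$ steps of \eqref{power}, or alternatively $O(\log(d/\eps))$ linear systems (Theorem \ref{main}). For $p>q$ and $1/r=1/q-1/p$ we need $O(\min(r,1/\eps)^{1/2}\log^4(d/\eps))$ steps, or $O(\log^2(d/\eps))$ linear systems (Theorem \ref{mixed}). The algorithms are deterministic and return both a near-maximizer and an upper bound. The constants depend only on $\max(p,q/(q-1))$. For fixed exponents this improves the first bound of Theorem \ref{known} even for nonnegative matrices. We count operations in exact arithmetic and make no claim about rounding errors.

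Our upper bounds come from analytic families of Kraus operators on a strip. Such families belong to complex interpolation: see Kosaki's proof of Lieb's concavity theorem \cite{kosaki}, and the related noncommutative Schur tests of Pisier \cite{pisier} and of Coine, Laforge and Ricard \cite{clr}. We turn them into an iteration by two observations. First, the slack in the upper bound is a variance under harmonic measure. By Harnack's inequality and the perturbation argument of Holley and Stroock \cite{hs}, it is comparable to the variance seen from the middle of the strip, and that variance is a quadratic form. Second, the ratio of the two Poisson kernels extends to a meromorphic function, which carries any improvement for the quadratic form back to the original problem. The quadratic problem is handled by positive solutions of shifted linear systems, as in \cite{noda,ajss}. Operator monotonicity of matrix powers is never used.

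\section{Completely positive maps and harmonic measure preliminaries}

Throughout, $1<q\le p<\infty$, $0<\eps\le1$, and
$$\Phi(A)=\sum_{j=1}^kV_jAV_j^\dagger,\qquad V_j\in\C^{m\times n},\qquad \Phi\neq0 .$$
We write $\norm{\cdot}_t$ for the Schatten $t$-norm and $t^*$ for the conjugate exponent. Let $\HH=H^n\oplus H^m$ be the real space of block diagonal Hermitian matrices $X=X_1\oplus X_2$ of order $d=n+m$, with $\inner XY=\tr XY$. We write $X=X_+-X_-$ for the positive and negative parts, and $X\circ Y=(XY+YX)/2$.

Two standard facts will be used repeatedly. If $\Psi$ is a positive map and $A,B$ are Hermitian, then expanding in positive and negative parts gives
\begin{equation}\label{abs}
|\tr B\Psi(A)|\le\tr|B|\Psi(|A|).
\end{equation}
Also, for $X\succ0$ the equation $X\circ C=B$ has the unique solution $C=2\int_0^\infty e^{-tX}Be^{-tX}dt$, so
\begin{equation}\label{lyap}
X\succ0,\quad X\circ C\succeq0\quad\Longrightarrow\quad C\succeq0 .
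\end{equation}

\begin{defi}[pass, $\eps$-solution]
A \emph{pass} consists of $O(k)$ exact operations on matrices of size at most $d$. The operations allowed are products, linear combinations, adjoints, traces, entrywise arithmetic and elementary functions, and Hermitian eigendecompositions. Thus one step of \eqref{power} is one pass. An \emph{$\eps$-solution} is a nonzero matrix $A\succeq0$ together with a number $u$ such that
$$\spq\le u\le(1+\eps)f_\Phi(A).$$
\end{defi}

Define $r\in(1,\infty]$ and $a\in(0,1)$ by
$$\frac1r=\frac1q-\frac1p,\qquad a=\frac{r^*}p,\qquad\text{so that}\quad 1-a=\frac{r^*}{q^*}.$$
For $W\in\HH$ with $W\succeq0$ put
$$F(W)=\tr W_2^{1-a}\Phi(W_1^a),\qquad \rho(W)=\frac{F(W)}{\norm W_{r^*}}\quad(W\ne0).$$
When $p=q$ we have $r=\infty$, $r^*=1$ and $a=1/p$.

\begin{lemma}\label{dual}
Let $P\in\HH$ satisfy $F(W')\le\inner P{W'}$ for all $W'\succeq0$, and let $\norm P_r\le(1+\eps)\rho(W)$. Put $\gamma=a^{1/p}(1-a)^{1/q^*}$. Then $W_1^a$ and $\norm P_r/\gamma$ form an $\eps$-solution.
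\end{lemma}
\begin{proof}
By duality and \eqref{abs} there are $A,B\succeq0$ with $\norm A_p=\norm B_{q^*}=1$ and $\tr B\Phi(A)=\spq$. The matrix $W'=(aA^p\oplus(1-a)B^{q^*})^{1/r^*}$ has $\norm{W'}_{r^*}=1$. Hence $\gamma\spq=F(W')\le\norm P_r$. In particular $\rho(W)>0$, so $W_1\ne0$.

Now normalize $\norm W_{r^*}=1$ and let $x=\tr W_1^{r^*}$. H\"older's inequality gives
$$\rho(W)\le x^{1/p}(1-x)^{1/q^*}f_\Phi(W_1^a)\le\gamma f_\Phi(W_1^a),$$
since the scalar factor is largest at $x=a$.
\end{proof}

The linear problems we shall meet resemble matrices with nonpositive off-diagonal entries.

\begin{defi}[$Z$-operator]
A \emph{$Z$-operator} is a map $\MM X=U\circ X-\Psi(X)$ on $\HH$, where $U\in\HH$ and $\Psi$ is a self-adjoint positive linear map on $\HH$.
\end{defi}

\begin{lemma}\label{maxp}
If $\MM$ is a $Z$-operator and $\MM X\succ0$, then $X\succ0$ or $\inner{X_-}{\MM X_-}<0$.
\end{lemma}
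\begin{proof}
As $X_+X_-=0$, we have $\inner{X_-}{\MM X_+}=-\inner{X_-}{\Psi(X_+)}\le0$. So if $X_-\ne0$, then $0<\inner{X_-}{\MM X}\le-\inner{X_-}{\MM X_-}$. If $X_-=0$ and $Xv=0$, then $v^\dagger(\MM X)v=-v^\dagger\Psi(X)v\le0$, which forces $v=0$.
\end{proof}

\begin{lemma}\label{cheb}
Let $\MM$ be a $Z$-operator whose eigenvalues are at most $\Gamma$, and let $0<\delta\le\Gamma$. With $O(\sqrt{\Gamma/\delta}\,\log d)$ evaluations of $\MM$ we can find one of the following:
\begin{enumerate}
\item[(i)] a nonzero $Y\succeq0$ with $\inner Y{\MM Y}\le\delta\tr Y^2$;
\item[(ii)] an $X\succ0$ with $\MM X\succeq0$.
\end{enumerate}
Alternatively, it suffices to solve $\MM X=I$, or to find a nonzero kernel element if $\MM$ is singular.
\end{lemma}
\begin{proof}
In (i) any nonzero Hermitian $Y$ will do, since by \eqref{abs} it can be replaced by $|Y|$. By Lemma \ref{maxp}, any $X$ with $\MM X\succ0$ yields (i) or (ii). This proves the last sentence.

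Define $t_0>0$ by $\sinh^2t_0=\delta/(2\Gamma)$, and let $J$ be the least nonnegative integer with $\sinh^2((2J+1)t_0)\ge d$. Then $J=O(\sqrt{\Gamma/\delta}\,\log d)$. Let $\chi$ be the Chebyshev-type polynomial of degree $J$ with $\chi(\sin^2t)=\sin((2J+1)t)/\sin t$. It satisfies $y\chi(y)^2\le1$ for all $y\le1$, and $\chi(-\sinh^2t_0)=\sinh((2J+1)t_0)/\sinh t_0$. Therefore
$$\psi(x)=\frac{\chi\bigl((x-\delta/2)/\Gamma\bigr)}{\chi\bigl(-\delta/(2\Gamma)\bigr)}$$
satisfies $\psi(0)=1$ and $(x-\delta/2)\psi(x)^2\le\delta/(2d)$ for all $x\le\Gamma$.

Let $\psi_1(x)=(1-\psi(x))/x$. The three-term Chebyshev recurrence gives $Y=\psi(\MM)I$ and $X=\psi_1(\MM)I$ with $O(J)$ evaluations. Since $\norm I_2^2=d$,
$$\inner Y{\MM Y}\le\tfrac\delta2\tr Y^2+\tfrac\delta2 .$$
If $\tr Y^2\ge1$ this gives (i). Otherwise $\MM X=I-Y\succ0$.
\end{proof}

Let $\Omega=\{z\in\C:0\le\operatorname{Re}z\le1\}$. Call a matrix function on $\Omega$ \emph{admissible} if it is bounded, continuous, and holomorphic in the interior. We need the Poisson formula for the strip.

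\begin{thm}[see \cite{widder}]\label{poisson}
For $0<\theta<1$ the formula
$$d\mu_\theta(\zeta)=\frac{\sin\pi\theta}{2\,|\cos\pi\zeta-\cos\pi\theta|}\,dt,\qquad \zeta=\ii t\ \text{ or }\ \zeta=1+\ii t,$$
defines a probability measure on $\partial\Omega$, and $G(\theta)=\int G\,d\mu_\theta$ for every admissible $G$.
\end{thm}

Put
$$\beta=\cos\pi a,\qquad c=\frac{\sin\pi a}{1+|\beta|}=\tan\Bigl(\frac\pi2\min(a,1-a)\Bigr),\qquad \varphi(z)=\frac{1-\beta\sec\pi z}{1+|\beta|}.$$
Note that $1/\max(p,q^*)\le c\le1$ and $c^2=(1-|\beta|)/(1+|\beta|)$. On $\partial\Omega$ we have $\cos\pi\zeta=\pm\cosh\pi t$, so there
\begin{equation}\label{phi}
c^2\le\varphi\le1,\qquad \varphi\,d\mu_a=c\,d\mu_{1/2}.
\end{equation}
This gives Harnack's inequality in the form
\begin{equation}\label{harnack}
c\,\mu_{1/2}\le\mu_a\le c^{-1}\mu_{1/2}.
\end{equation}

\section{Accelerated Perron--Frobenius iteration for $\spq$}

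In this section we build the iteration and prove the main result for $p=q$ (Theorem \ref{main}). Then we extend it to $p>q$. For a tuple $K=(K_1,\dots,K_k)$ of functions $\Omega\to\C^{m\times n}$, define $E_K:\partial\Omega\to\HH$ by
$$E_K(\zeta)=\begin{cases}0\oplus\sum_jK_j(\zeta)K_j(\zeta)^\dagger,&\operatorname{Re}\zeta=0,\\[2pt] \sum_jK_j(\zeta)^\dagger K_j(\zeta)\oplus0,&\operatorname{Re}\zeta=1.\end{cases}$$

\begin{defi}[certificate]
A \emph{certificate} is a pair $(K,N)$, where the $K_j$ are admissible with $K_j(a)=V_j$, and $N:\partial\Omega\to\HH$ is bounded and continuous with $N\succeq E_K$. To it we attach
$$P=\int N\,d\mu_a,\qquad R=\int N\,d\mu_{1/2},\qquad M_j=K_j(\tfrac12),$$
and the $Z$-operator
$$\QQ X=R\circ X-\Psi(X),\qquad \Psi(X)=\frac12\Bigl(\sum_jM_j^\dagger X_2M_j\ \oplus\ \sum_jM_jX_1M_j^\dagger\Bigr).$$
The \emph{initial certificate} is $K_j\equiv V_j$, $N=E_K$. It has $\tr P=F(I)>0$.
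\end{defi}

The first lemma says that $P$ is an upper bound as required in Lemma \ref{dual}, and that its slack is a quadratic form up to a constant factor.

\begin{lemma}\label{compare}
For every certificate and every $X\succeq0$ in $\HH$,
\begin{equation}\label{sandwich}
0\le c\inner X{\QQ X}\le\tr PX^2-F(X^2)\le c^{-1}\inner X{\QQ X}.
\end{equation}
Moreover, for every $X\in\HH$,
\begin{equation}\label{Qbound}
0\le\inner X{\QQ X}\le2c^{-1}\tr PX^2 .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{sandwich} we may assume $X\succ0$ by continuity. The functions $G_j(z)=X_2^{1-z}K_j(z)X_1^z$ are admissible. With $\norm G^2=\sum_j\norm{G_j}_2^2$ we have
$$\norm{G(a)}^2=F(X^2),\qquad\norm{G(\tfrac12)}^2=\inner X{\Psi(X)},\qquad \norm{G(\zeta)}^2=\tr E_K(\zeta)X^2$$
for $\zeta\in\partial\Omega$. Let $D_\theta=\int\tr NX^2\,d\mu_\theta-\norm{G(\theta)}^2$. Then $D_a=\tr PX^2-F(X^2)$ and $D_{1/2}=\inner X{\QQ X}$. By Theorem \ref{poisson}, $G(\theta)$ is the mean of $G$ under $\mu_\theta$. Hence
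$$D_\theta=\min_C\int\Bigl(\tr(N-E_K)X^2+\norm{G-C}^2\Bigr)d\mu_\theta ,$$
where $C$ runs over constant tuples. The integrand is nonnegative and does not depend on $\theta$, so \eqref{harnack} gives \eqref{sandwich}.

For Hermitian $X$, \eqref{abs} and \eqref{sandwich} give $|\inner X{\Psi(X)}|\le\inner{|X|}{\Psi(|X|)}\le\tr RX^2$. Also $R\preceq c^{-1}P$ by \eqref{harnack}. This proves \eqref{Qbound}.
\end{proof}

\begin{defi}[update]
Let $X\in\HH$, $X\succ0$, and put $\widetilde K_j(z)=X_2^{z-1/2}M_jX_1^{1/2-z}$. The \emph{update} of $(K,N)$ by $X$ is
$$K'=K+\varphi\,(\widetilde K-K),\qquad N'=N+\varphi\,(E_{\widetilde K}-N).$$
\end{defi}

\begin{lemma}\label{update}
The update is a certificate, and its matrix $P'$ satisfies
$$X\circ(P-P')=c\,\QQ X .$$
\end{lemma}
\begin{proof}
The only possible singularity of $\varphi$ in $\Omega$ is a simple pole at $1/2$, and $\varphi$ is bounded away from that point. The admissible function $\widetilde K-K$ vanishes at $1/2$, so $K'$ is admissible. If $a\ne1/2$, then $\varphi(a)=0$. If $a=1/2$, then $\varphi\equiv1$ and $\widetilde K(a)=K(a)$. In both cases $K_j'(a)=V_j$. On the boundary $0\le\varphi\le1$, so
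$$E_{K'}=(1-\varphi)E_K+\varphi E_{\widetilde K}-\varphi(1-\varphi)E_{K-\widetilde K}\preceq N'.$$
Thus $(K',N')$ is a certificate.

By \eqref{phi}, $P-P'=c(R-\widetilde R)$, where $\widetilde R=\int E_{\widetilde K}\,d\mu_{1/2}$. Direct multiplication gives
\begin{equation}\label{Etilde}
E_{\widetilde K}(1+\ii t)+E_{\widetilde K}(\ii t)=2X^{\ii t-1/2}\,\Psi(X)\,X^{-\ii t-1/2}.
\end{equation}
We have $d\mu_{1/2}=dt/(2\cosh\pi t)$ on each line, and $\int_\R e^{\ii tw}\,dt/\cosh\pi t=1/\cosh(w/2)$. So in an eigenbasis of $X$, with eigenvalues $x_\alpha$,
$$\widetilde R_{\alpha\nu}=\frac{\Psi(X)_{\alpha\nu}}{\sqrt{x_\alpha x_\nu}\,\cosh\bigl(\frac12\ln(x_\alpha/x_\nu)\bigr)}=\frac{2\Psi(X)_{\alpha\nu}}{x_\alpha+x_\nu}.$$
This says $X\circ\widetilde R=\Psi(X)$, and the claim follows.
\end{proof}

A certificate is an infinite object, but the algorithm only needs $P$, $R$ and the $M_j$. These can be tracked exactly, with no discretization.

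\begin{lemma}\label{moments}
Fix $T\ge1$ in advance and start from the initial certificate. Suppose that at most $T$ operations are made, possibly adaptively, each of which is an update or the addition of a constant $C\succeq0$ to $N$. Then $P,R,M_1,\dots,M_k$ can be maintained with $O(T^2)$ passes in total.
\end{lemma}
\begin{proof}
For a function $G$ on $\partial\Omega$ write $G^{[l]}=\int G(\zeta)\sec^l(\pi\zeta)\,d\mu_{1/2}(\zeta)$. Then $M_j=K_j^{[0]}$ and $R=N^{[0]}$. After $i$ operations we store $P$ and the moments of $K$ and $N$ of order $l\le T-i$. An update gives
$$K'^{[l]}=K^{[l]}+\frac{(\widetilde K-K)^{[l]}-\beta(\widetilde K-K)^{[l+1]}}{1+|\beta|},$$
and the same formula holds for $N$, with $E_{\widetilde K}$ in place of $\widetilde K$. The matrix $P'$ is given by Lemma \ref{update}. It remains to find the moments of $\widetilde K$ and $E_{\widetilde K}$.

Let $h_l(w)=\int_\R e^{\ii tw}\cosh^{-l-1}(\pi t)\,dt$. Then
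$$h_0(w)=\frac1{\cosh(w/2)},\qquad h_1(w)=\frac w{\pi\sinh(w/2)},\qquad h_{l+1}=\frac{l^2+w^2/\pi^2}{l(l+1)}\,h_{l-1},$$
with $h_1(0)=2/\pi$. The recurrence comes from differentiating $\cosh^{-l}(\pi t)$ twice.

Work in eigenbases of $X_1$ and $X_2$. For an entry whose row and column belong to eigenvalues $y$ and $x$, put $w=\ln(y/x)$. This entry of $\widetilde K_j^{[l]}$ is the entry of $M_j$ times
$$\tfrac12\bigl(e^{-w/2}+(-1)^le^{w/2}\bigr)h_l(w).$$
By \eqref{Etilde}, the entry of $E_{\widetilde K}^{[l]}$ is the entry of $\Psi(X)$ times $h_l(w)/\sqrt{xy}$, with an extra sign $(-1)^l$ in the first block. So each order $l$ costs $O(1)$ passes.

The initial moments are the case $X=I$, $M_j=V_j$ of these formulas. The initial $P$ is $a\Phi^*(I)\oplus(1-a)\Phi(I)$, because the line $\operatorname{Re}\zeta=1$ has $\mu_a$-measure $a$. Adding $C$ to $N$ adds $C$ to $P$ and $\frac12(1+(-1)^l)h_l(0)C$ to $N^{[l]}$.
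\end{proof}

\begin{thm}\label{main}
Let $1<p=q<\infty$, so that $c=\tan\bigl(\pi/(2\max(p,p^*))\bigr)$. For every nonzero completely positive map given by Kraus operators, an $\eps$-solution can be computed deterministically in
$$O\bigl(c^{-3}\eps^{-1/2}\log d+c^{-4}\log^2(d/\eps)\bigr)$$
passes, with an absolute implied constant. For fixed $p$ this is $O(\eps^{-1/2}\log d+\log^2d)$. Alternatively, it suffices to solve at most $T=\lceil3c^{-2}\ln(d/\eps)\rceil$ self-adjoint linear systems on $\HH$, in the sense of Lemma \ref{cheb}, and to make $O(T^2)$ passes.
\end{thm}
\begin{proof}
We maintain a certificate, a nonzero $W\succeq0$ and positive numbers $\ell,u$ with
\begin{equation}\label{inv}
P\preceq uI,\qquad F(W)\ge\ell\tr W .
\end{equation}
Start with the initial certificate, $W=I$, $u=F(I)$ and $\ell=u/d$. Stop as soon as $u\le(1+\eps)\ell$. At that point Lemmas \ref{dual} and \ref{compare} give an $\eps$-solution.

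In one round put $\delta=(u-\ell)/3$ and $\lambda=u-\delta$, and apply Lemma \ref{cheb} to the $Z$-operator
$$\MM X=(\lambda I-P)\circ X+c^{-1}\QQ X .$$
By \eqref{Qbound} we may take $\Gamma=3c^{-2}u$.

In case (i), \eqref{sandwich} gives
$$F(Y^2)\ge\lambda\tr Y^2-\inner Y{\MM Y}\ge(\ell+\delta)\tr Y^2 .$$
We replace $W$ by $Y^2$ and $\ell$ by $\ell+\delta$.

In case (ii) we update the certificate by $X$. By Lemma \ref{update},
$$X\circ\bigl(\lambda I-P+c^{-2}(P-P')\bigr)=\MM X\succeq0 .$$
Now \eqref{lyap} gives $P'\preceq(1-c^2)P+c^2\lambda I\preceq(u-c^2\delta)I$. We replace $u$ by $u-c^2\delta$.

In both cases \eqref{inv} is preserved, $\ell$ does not decrease, and $u-\ell$ is multiplied by at most $1-c^2/3$. So the relative gap $g=(u-\ell)/\ell$, which starts below $d$, shrinks by at least this factor. Hence there are at most $T$ rounds.

A round needs $O(c^{-1}(1+g^{-1/2})\log d)$ evaluations of $\MM$, each of which is one pass. In every round that is carried out, $g>\eps$. The values $g^{-1/2}$ grow geometrically, so their sum is at most $6c^{-2}\eps^{-1/2}$. The total is $O(c^{-1}(T+c^{-2}\eps^{-1/2})\log d)$ passes, to which Lemma \ref{moments} adds $O(T^2)$. For the alternative, use one linear system in each round.
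\end{proof}

The power iteration cannot match this bound.

\begin{lemma}\label{slow}
Let $p=q$, $n=m\ge3$ and $\eps\le1/(4p)$. There is a completely positive map for which \eqref{power}, started at $A_0=I$, has $(1+\eps)f_\Phi(A_j)<\spq$ for all $j\le\ln(n-1)/(4pp^*\eps)$.
\end{lemma}
\begin{proof}
Take $\Phi(A)=D^{1/2}AD^{1/2}$, where $D=\diag(1,t,\dots,t)$ and $t^p=1-2p\eps\ge e^{-4p\eps}$. Its norm is $1$, and $A_j\propto D^{jp^*}$. For the stated $j$, the number $w=(n-1)t^{jpp^*}$ is at least $1$. Hence
\[f_\Phi(A_j)^p=\frac{1+wt^p}{1+w}\le1-p\eps<(1+\eps)^{-p}.\qedhere\]
\end{proof}

By continuity the same holds after adding a small multiple of $A\mapsto(\tr A)I$. So the power iteration is just as slow on the positively improving maps considered in \cite{sc}.

We finish with the case $p>q$. Now $r<\infty$, and the quantity to decrease is $\tr P^r$. The next lemma shows that one linear system either decreases it or produces a nearly optimal $W$.

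\begin{lemma}\label{step}
Let $r<\infty$, and take a certificate with $\tr P^r=1$ and $P^r\succeq\eta I$, where $\eta>0$. Put
$$Z=P^{(r-1)/2},\qquad \MM X=P\circ X+cr\,\QQ X,\qquad L=c^{-2}\bigl(24+6\ln(1/\eta)\bigr).$$
Let $0<\xi\le1/2$ and suppose that $X\in\HH$ satisfies
\begin{equation}\label{approx}
PZ\preceq\MM X\preceq(1+\xi)PZ .
\end{equation}
Then $X\succ0$. If $P'$ belongs to the update by $X$, then for some $\sigma\in[0,1)$,
$$\tr P'^{\,r}\le\frac{1+\xi}{1-\xi}\,(1-\sigma),\qquad \max\bigl(\rho(X^2),\rho(Z^2)\bigr)^r\ge1-L\sigma .$$
Such an $X$ can be found from one linear system, or in $O\bigl(\sqrt r\log(r/(\xi\eta))\bigr)$ passes.
\end{lemma}
\begin{proof}
Write $\norm H_P^2=\tr PH^2$, so that $\norm Z_P=1$. By \eqref{Qbound},
\begin{equation}\label{cond}
\norm H_P^2\le\inner H{\MM H}\le(1+2r)\norm H_P^2\qquad(H\in\HH).
\end{equation}
Thus $\MM$ is a positive definite $Z$-operator, and Lemma \ref{maxp} gives $X\succ0$. Define
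$$\sigma=\norm{X-Z}_P^2+cr\inner X{\QQ X}=\inner X{\MM X}-2\inner X{PZ}+1 .$$
By \eqref{approx}, $\inner X{\MM X}\le(1+\xi)\inner X{PZ}$. Therefore
\begin{equation}\label{energy}
0<\inner X{\MM X}\le\frac{1+\xi}{1-\xi}(1-\sigma),
\end{equation}
and in particular $0\le\sigma<1$.

For $Y\succeq0$, consider the slack in Young's inequality and its scalar version:
$$B(Y)=(r-1)\tr Y^{2r^*}+1-r\tr PY^2,\qquad \omega(v)=(r-1)v^{2r^*}+1-rv^2 .$$
Let $(y_\alpha,e_\alpha)$ and $(t_\nu,f_\nu)$ be orthonormal eigensystems of $Y$ and $P$. Put $w_{\alpha\nu}=|e_\alpha^\dagger f_\nu|^2t_\nu^r$ and $v_{\alpha\nu}=y_\alpha t_\nu^{(1-r)/2}$. As in the proof of Klein's inequality,
\begin{equation}\label{klein}
B(Y)=\sum w_{\alpha\nu}\,\omega(v_{\alpha\nu}),\qquad\norm{Y-Z}_P^2=\sum w_{\alpha\nu}(v_{\alpha\nu}-1)^2 .
\end{equation}
The weighted arithmetic--geometric mean inequality gives $(r-1)v^{2r^*}+2v\ge(r+1)v^2$, that is, $\omega(v)\ge(v-1)^2$. Hence $B(Y)\ge\norm{Y-Z}_P^2$.

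\emph{The bound on $P'$.} Let $C=P+r(P-P')$. By Lemma \ref{update}, $X\circ C=\MM X\succeq PZ$, so $C\succeq0$ by \eqref{lyap}. For $Y=P'^{\,(r-1)/2}$ we have $\tr P'Y^2=\tr Y^{2r^*}=\tr P'^{\,r}$. Thus
\begin{align*}
\tr P'^{\,r}&=1-B(Y)-r\tr(P-P')Y^2\\
&\le2\inner{PZ}Y-\tr CY^2\\
&\le2\inner{X\circ C}Y-\tr CY^2\\
&=\tr CX^2-\tr C(X-Y)^2\ \le\ \inner X{\MM X}.
\end{align*}
Now apply \eqref{energy}.

\emph{The bound on $\rho$.} For nonzero $Y\succeq0$, Young's inequality gives $rF(Y^2)\le\rho(Y^2)^r+(r-1)\tr Y^{2r^*}$. Together with \eqref{sandwich} this yields
\begin{equation}\label{primal}
\rho(Y^2)^r\ge1-B(Y)-\frac rc\inner Y{\QQ Y}.
\end{equation}
Put $b=2+\frac12\ln(1/\eta)\ge2$, so that $L=12b/c^2$.

If $r\le3b$, take $Y=Z$. Then $B(Z)=0$, and by \eqref{Qbound},
$$\inner Z{\QQ Z}\le2\inner X{\QQ X}+\frac4c\norm{X-Z}_P^2\le\frac{4\sigma}c .$$
So the right side of \eqref{primal} is at least $1-L\sigma$.

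If $r>3b$, take $Y=X$. We have $\norm X_P\le1+\sqrt\sigma\le2$, so the eigenvalues of $X$ are at most $2(\min_\nu t_\nu)^{-1/2}$. Hence every $v_{\alpha\nu}$ is at most $2\eta^{-1/2}\le e^{b-1}$. Let $\theta=2/(r-1)$ and note that $\theta b\le1$. On $[0,e^{b-1}]$,
$$\tfrac12\omega''(v)=r\bigl((1+\theta)v^\theta-1\bigr)\le r(e^{\theta b}-1)\le2r\theta b\le6b .$$
Since $\omega(1)=\omega'(1)=0$, \eqref{klein} gives $B(X)\le6b\norm{X-Z}_P^2$. Again the right side of \eqref{primal} is at least $1-L\sigma$.

\emph{Finding $X$.} As $P\preceq I$, we have $PZ\succeq P^r\succeq\eta I$. So it is enough to solve $\MM X=(1+\xi/2)PZ$ with a residual of $S_2$ norm at most $\xi\eta/2$. Use conjugate gradients from $0$, preconditioned by $H\mapsto P\circ H$, which is inverted entrywise in an eigenbasis of $P$. By \eqref{cond} the condition number is at most $1+2r$. So $J$ steps multiply the error in the norm $\inner H{\MM H}^{1/2}$ by at most $2\exp(-2J/\sqrt{1+2r})$ \cite[Sections 6.11 and 9.2]{saad}. By \eqref{cond} and the Cauchy--Schwarz inequality, the initial error is at most $2$, and the residual is at most $\sqrt{1+2r}$ times the error. The stated number of passes follows.
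\end{proof}

\begin{thm}\label{mixed}
Let $1<q\le p<\infty$ and $1/r=1/q-1/p$. For every nonzero completely positive map given by Kraus operators, an $\eps$-solution can be computed deterministically in
$$O\Bigl(\sqrt{\min(r,1/\eps)}\;\log^4(d/\eps)\Bigr)$$
passes. Alternatively, it suffices to solve $O(\log^2(d/\eps))$ self-adjoint linear systems on $\HH$ and to make $O(\log^4(d/\eps))$ passes. The implied constants depend only on $\max(p,q^*)$.
\end{thm}
\begin{proof}
The function $F$, the constant $c$ and the certificates depend on the exponents only through $a$. So we may run the algorithm of Theorem \ref{main} with both exponents equal to $1/a$ and with some accuracy $\eps_0\le1$. Since $\norm P_r\le d^{1/r}\norm P_\infty$ and $\norm W_{r^*}\le\tr W$, it returns a certificate and a matrix $W$ with
$$\norm P_r\le d^{1/r}(1+\eps_0)\rho(W).$$
If $r\ge3\ln d/\eps$, take $\eps_0=\eps/3$. The factor is then at most $e^{2\eps/3}\le1+\eps$, and we are done.

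Otherwise take $\eps_0=1/r$, and note that $\log r=O(\log(d/\eps))$. The quantity
$$g=\ln\frac{\tr P^r}{\rho(W)^r}$$
is now at most $1+\ln d$. By Lemma \ref{dual} we may stop once $g\le\eps/2$. Put
$$\xi=10^{-4}(c^2\eps/d)^2,\qquad\eta=\xi/(2d),$$
and let $L$ be as in Lemma \ref{step}. Then $L=O(\log(d/\eps))$ and $\xi\le\eps/(64L)$. While $g>\eps/2$ we repeat the following round.
\begin{enumerate}
\item Add to $N$ the constant $\bigl(P^r+\frac\xi d(\tr P^r)I\bigr)^{1/r}-P\succeq0$. This multiplies $\tr P^r$ by $1+\xi$, and afterwards $P^r\succeq\eta(\tr P^r)I$.
\item Scale $\Phi$ and the certificate so that $\tr P^r=1$. Find $X$ and $Z$ as in Lemma \ref{step}, update by $X$, and undo the scaling.
\item Replace $W$ by whichever of $W$, $X^2$ and $Z^2$ has the largest $\rho$.
\end{enumerate}
Let $g'$ be the new value of $g$. Since $\ln\frac{1+\xi}{1-\xi}\le3\xi$, Lemma \ref{step} gives
$$g'\le g+4\xi-\sigma,\qquad\text{and}\qquad g'\le3\xi+2L\sigma\quad\text{if }L\sigma\le\tfrac12 .$$
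Let $\bar g=\min(g,1)$, so that $4\xi\le\bar g/(8L)$. Use the first bound when $\sigma\ge\bar g/(4L)$ and the second otherwise. In both cases
$$g'\le g-\frac{\bar g}{8L}.$$
So there are $O(L\log(d/\eps))=O(\log^2(d/\eps))$ rounds. Each needs one linear system or $O(\sqrt r\log(d/\eps))$ passes, and here $r\le3\ln d\cdot\min(r,1/\eps)$. The number of operations on the certificate in the two stages is bounded in advance by $O(\log^2(d/\eps))$. So Lemma \ref{moments} adds $O(\log^4(d/\eps))$ passes.
\end{proof}

\begin{corollary}
Fix $1<q\le p<\infty$. The $p\to q$ norm of a nonnegative matrix $B$ with $s\ge2$ nonzero entries can be computed deterministically, within a factor $1+\eps$, using $O(s\,\eps^{-1/2}\log^4(s/\eps))$ exact arithmetic operations and elementary function evaluations.
\end{corollary}
\begin{proof}
Delete zero rows and columns, so that $d\le2s$, and take the Kraus operators $\sqrt{B_{ij}}\,e_ie_j^T$. The map $\Phi$ applies $B$ to the diagonal of its argument. Taking the diagonal does not increase Schatten norms, so $\spq=\norm B_{p\to q}$. In the algorithm every element of $\HH$ stays diagonal, and every Kraus function stays a scalar multiple of its matrix unit. So each pass takes $O(s)$ operations.
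\end{proof}

Our updates change the Kraus operators $M_j$, so the method needs more than the ability to evaluate $\Phi$ and $\Phi^*$. We do not know whether the rate $\eps^{-1/2}$ can be reached from such evaluations alone.

\end{document}
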